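# THE SECANT CONDITION NUMBER: DERIVATIVE-FREE COMPLEXITY OF NONLINEAR EQUATIONS WITHOUT MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract** From the two Barzilai-Borwein quotients of a mapping we build a condition number $\mathcal K$. It equals $L/\mu$ for the class of $L$-Lipschitz, $\mu$-strongly monotone mappings, and it is finite for many nonmonotone ones. Consider any uniformly bi-Lipschitz class defined by quadratic inequalities on secant pairs, and let $\mathcal K_*$ be the smaller of the condition numbers of the class and its negative. Once $\mathcal K_*$ exceeds an absolute constant, reducing the residual by a factor $\varepsilon$ in high dimension requires $\Omega(\mathcal K_*\log(1/\varepsilon))$ evaluations. For a fixed number of inequalities, this bound is attained up to a power of $\log\mathcal K_*$. For any number of them, a parameter-free method needs $O(\mathcal K_*^4\log(1/\varepsilon))$ evaluations. Such a class is therefore solvable at a dimension-free cost exactly when it does not contain both a positive and a negative multiple of the identity. We also obtain dimension-free polynomial bounds for solvable unconstrained Lipschitz equations whose secant angles are at most a fixed $\theta<\pi$. With a convex constraint and no error bound, every $\theta>\pi/2$ forces exponentially many evaluations.

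**Keywords** Nonlinear equations, Barzilai-Borwein quotients, derivative-free method, evaluation complexity, image restoration.

**MSC(2010)** 65H10, 65Y20, 47H05, 90C56.

## 1. Introduction

Let $F:R^n\to R^n$ be a mapping that is accessible only through its values, and let $\Omega\subseteq R^n$ be closed and convex. We count the evaluations needed to solve

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Norms are Euclidean, and $\Omega=R^n$ unless stated otherwise. A *secant pair* consists of $s=x'-x\ne0$ and $y=F(x')-F(x)$.

If $F$ is monotone, that is, $s^\top y\ge0$ for all secant pairs, then (1.1) can be solved by hyperplane projection [21, 23]. Gao, Zhang and Bai [10] combine this technique with the Barzilai-Borwein (BB) steps [3]

$$\alpha^{BB1}=\frac{s^\top s}{s^\top y},\qquad \alpha^{BB2}=\frac{s^\top y}{y^\top y},$$

which they compute after replacing $y$ by $y+rs$ with $r>0$. Their bound on the search direction uses monotonicity only through

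$$\|y+rs\|\ge r\|s\|. \tag{1.2}$$

The mapping in their image restoration model need not be monotone when its matrix is unscaled, but it always satisfies (1.2) up to a constant factor (Section 5). This suggests a basic question. Which conditions on secant pairs make an equation solvable at a cost independent of $n$, and what is that cost?

Answers are known for individual classes. Optimal or nearly optimal methods exist for monotone mappings and contractions [7, 16]. Beyond monotonicity, negatively comonotone mappings are treated in [1, 12] and semimonotone ones in [8]. The scaled relative graph of Ryu, Hannah and Yin [20] represents such classes by planar sets; see also [17, 18]. For linear systems, potential theory describes the best polynomial iteration [15]. Azizian et al. [2] applied this theory to games, with local guarantees in the nonlinear case. Without products by the transpose, even perfectly conditioned linear systems have no dimension-free solver [6]. We are not aware of a global result that covers all secant conditions at once.

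The two BB quotients encode the *secant values* $\zeta=(\|y\|/\|s\|)e^{\pm i\angle(s,y)}$, with $\zeta=0$ if $y=0$. Indeed, whenever the quotients are defined,

$$\operatorname{Re}\zeta=1/\alpha^{BB1},\qquad \operatorname{Re}(1/\zeta)=\alpha^{BB2},$$

and $|\zeta+t|=\|y+ts\|/\|s\|$ for real $t$. For a nonempty compact set $G$ of secant values, put $L=\max_{z\in G}|z|$ and $\rho(t)=\operatorname{dist}(-t,G)$. We define

$$\mathcal K(G)=\exp\int_0^\infty\Big(\frac1{\rho(t)}-\frac1{L+t}\Big)\,dt,\qquad \mathcal K_*=\min\{\mathcal K(G),\mathcal K(-G)\}, \tag{1.3}$$

with $\mathcal K(G)=\infty$ if $G$ meets $(-\infty,0]$. Our results are as follows.

- For every uniformly bi-Lipschitz class defined by a fixed number of quadratic secant inequalities, the high-dimensional complexity is $\mathcal K_*\log(1/\varepsilon)$ up to a power of $\log\mathcal K_*$, once $\mathcal K_*$ exceeds an absolute constant (Theorems 3.2 and 4.1). The lower bound covers randomized methods and any number of inequalities.
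- One parameter-free algorithm solves every Lipschitz equation with $\mathcal K<\infty$. It uses $O(\mathcal K^4\log(1/\varepsilon))$ evaluations and stores $O(\log 2\mathcal K)$ vectors (Theorem 3.1).
- For solvable Lipschitz equations with secant angles at most $\theta\in[\pi/2,\pi)$, the optimal exponent of $1/\varepsilon$ lies between $\pi/(2(\pi-\theta))$ and $4/\sin\theta$. These bounds differ by a factor of at most four (Theorems 3.3 and 4.2).
- The same angle class with a convex constraint remains tractable under a global error bound. Without one, it needs exponentially many evaluations for every $\theta>\pi/2$ (Theorems 3.3 and 4.3).

Section 2 presents the algorithm, and Section 3 proves the upper bounds. Section 4 proves the lower bounds. Section 5 treats the image restoration equation, and Section 6 concludes. The letters $c,C$ denote positive absolute constants.

## 2. Development of the algorithm

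For Lipschitz $F$, let $S(F)$ be the closure of its set of secant values, which is its closed scaled relative graph [20]. Write $\mathcal K(F)=\mathcal K(S(F))$.

**Definition 2.1.** A *quadratic class* consists of all mappings, in all dimensions, whose secant pairs satisfy a given family of inequalities

$$a_i\|s\|^2+b_i\,s^\top y+c_i\|y\|^2\ge0,\qquad i\in I.$$

Equivalently, their secant values lie in

$$G=\{z\in\mathbb C:\ a_i+b_i\operatorname{Re}z+c_i|z|^2\ge0\ \text{ for all } i\in I\}. \tag{2.1}$$

We call $G$ *regular* if it is nonempty and compact and $0\notin G$.

**Definition 2.2.** The complexity $N(G,\varepsilon)$ is the least $N$ with the following property. In every dimension there is a method, possibly randomized, that makes at most $N$ evaluations and, for every $F$ in the class and every $x_0$, returns $x$ with $\|F(x)\|\le\varepsilon\|F(x_0)\|$ with probability at least $1/2$. If there is no such $N$, then $N(G,\varepsilon)=\infty$.

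A set of the form (2.1) is convex in the coordinates $(\operatorname{Re}z,|z|^2)$. Segments in these coordinates are vertical segments or arcs of circles centered on the real axis, together with their conjugates.

The function $\rho$ is 1-Lipschitz and satisfies $t-L\le\rho(t)\le t+L$. Hence $\mathcal K(G)\ge1$, and $\mathcal K(G)$ is finite exactly when $G$ misses $(-\infty,0]$. Enlarging $G$ cannot decrease $\mathcal K(G)$. Since the integrand in (1.3) is nonnegative,

$$\int_0^T\frac{dt}{\rho(t)}\le\log\mathcal K(G)+\log(1+T/L). \tag{2.2}$$

**Remark 2.1.** For the $L$-Lipschitz, $\mu$-strongly monotone class, $\rho(t)=\mu+t$ and $\mathcal K=L/\mu$.

Next consider $b\|s\|\le\|y\|\le L\|s\|$ and $s^\top y\ge-\nu\|y\|^2$, where $0<b\le L$ and $0\le\nu L<1$. Here $\rho(t)^2=t^2+\min\{b^2(1-2\nu t),L^2(1-2\nu t)\}$, and integration gives

$$\mathcal K_*=\mathcal K=\frac{2L(1+\nu b)}{b(1-\nu^2L^2)}.$$

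For this class, our theorems thus determine, up to logarithms, how the cost grows as $\nu L$ approaches the endpoint $1$ of the range reached in [1].

The algorithm lowers the shift in $F+tI$ from a large value to zero and solves each shifted equation by two calls to the preceding one. Nested continuation is a classical idea for monotone equations [11], and the use of two recursive calls is borrowed from the multigrid W-cycle [13]. Here the shifts are learned from observed secant values.

Given shifts $t_0>t_1>\dots>t_\ell=0$, put $d_j=t_{j-1}-t_j$. The procedure $\mathrm{Cycle}(j,x,v)$ improves $x$ as an approximate solution of $F(x)+t_jx=v$. Each point is stored with its value of $F$, and $(s,y)$ denotes the differences from $x$ to $x'$.

- If $j=0$, set $x'=x-(F(x)+t_0x-v)/t_0$ and evaluate $F(x')$. Return $x'$ if
$$6\|y\|\le t_0\|s\|. \tag{2.3}$$
- If $j\ge1$, do the following twice and then return $x$. Compute $x'=\mathrm{Cycle}(j-1,x,v+d_jx)$, and replace $x$ by $x'$ if
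$$5d_j\|s\|\le\|y+t_{j-1}s\|. \tag{2.4}$$

If a test fails, the whole recursion is *interrupted* and reports a secant value of the offending pair.

---

**Algorithm 2.1.**

**Step 0.** Evaluate $F$ at $x_0$ and at any second point. Let $Z$ consist of a secant value of this pair. Set $k=0$.

**Step 1.** If $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$, stop.

**Step 2.** Put $\rho_Z(t)=\min_{\zeta\in Z}|\zeta+t|$ and $t_0=12\max_{\zeta\in Z}|\zeta|$. Compute
$$t_j=\max\{0,\ t_{j-1}-0.19\,\rho_Z(t_{j-1})\},\qquad j=1,2,\dots,$$
until $t_\ell=0$.

**Step 3.** Run $\mathrm{Cycle}(\ell,x_k,0)$. If it is interrupted, add the reported value to $Z$ and go to Step 2.

**Step 4.** Let $x_{k+1}$ be the returned point. Set $k:=k+1$ and go to Step 1.

---

**Remark 2.2.** For $\mathcal K(F)<\infty$, a constraint costs only one final projection. If the zero $x^*$ belongs to $\Omega$, then $\|F(P_\Omega[x])\|\le L\|x-x^*\|\le (L/\rho(0))\|F(x)\|$. Intermediate evaluations may lie outside $\Omega$.

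## 3. Convergence analysis

Each result below specifies which of the following hypotheses it uses.

**(H1)** $F$ is Lipschitz on $R^n$ and $\mathcal K=\mathcal K(F)<\infty$.

**(H2)** $F$ is $L$-Lipschitz on $R^n$, and $s^\top y\ge\cos\theta\,\|s\|\|y\|$ for all secant pairs, where $\pi/2\le\theta<\pi$.

**(H3)** The solution set $\Omega^*$ of (1.1) is nonempty, and there is $b>0$ with $b\operatorname{dist}(x,\Omega^*)\le\|F(x)\|$ for all $x\in R^n$.

**Lemma 3.1.** *A call of $\mathrm{Cycle}(j,x,v)$ uses at most $2^j$ evaluations. If it is not interrupted, it multiplies $\|F(x)+t_jx-v\|$ by at most $1/6$.*

**Proof.** The count is immediate. Let $r=F(x)+t_jx-v$. For $j=0$ we have $t_0s=-r$, so the new residual is $y$, and (2.3) gives the claim.

For $j\ge1$, the inner call also starts with residual $r$. By induction its final residual $r'=r+y+t_{j-1}s$ satisfies $\|r'\|\le\|r\|/6$. The new residual at level $j$ is $r'-d_js$. By (2.4),

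$$\|r'-d_js\|\le\|r'\|+\tfrac15\|r'-r\|\le\big(\tfrac16+\tfrac7{30}\big)\|r\|=\tfrac25\|r\|.$$

Two repetitions give the factor $4/25<1/6$. $\square$

**Lemma 3.2.** *Suppose that (H1) holds, and put $J(Z)=\int_0^{t_0}dt/\rho_Z(t)$. Then Step 2 terminates, and*

$$J(Z)\le\log(13\mathcal K),\qquad 2^\ell\le2e^{4J(Z)}.$$

*Each interruption increases $J(Z)$ by at least $3\cdot10^{-4}$.*

**Proof.** Let $\rho$ and $L$ be those of $S(F)$. Since $Z\subseteq S(F)$, we have $\rho_Z\ge\rho>0$ on $[0,t_0]$ and $t_0\le12L$. Thus Step 2 terminates, and (2.2) gives the first bound.

Because $\rho_Z$ is 1-Lipschitz, each interval $[t_j,t_{j-1}]$ with $j<\ell$ contributes at least $\log1.19>\frac14\log2$ to $J(Z)$. This gives the second bound.

Let an interruption change $Z$ to $Z'=Z\cup\{\zeta\}$. Then $\rho_{Z'}\le\rho_Z$, and $t_0$ does not decrease.

If (2.3) failed, then $|\zeta|>t_0/6$, so the upper limit of integration at least doubles. On $[t_0,2t_0]$ we have $\rho_{Z'}\le3t_0$. Hence $J$ increases by at least $1/3$.

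If (2.4) failed, put $h=\rho_Z(t_{j-1})$. Then $|\zeta+t_{j-1}|<5d_j\le0.95h$. For $|t-t_{j-1}|\le h/100$ it follows that

$$\rho_{Z'}(t)\le0.96h,\qquad \rho_Z(t)\ge0.99h.$$

Since $h\le13t_0/12$, at least one half of this interval lies in $[0,t_0]$. Hence $J$ increases by at least $\frac1{100}\big(\frac1{0.96}-\frac1{0.99}\big)>3\cdot10^{-4}$. $\square$

**Theorem 3.1.** *Suppose that (H1) holds. Then $F$ has a unique zero. For $0<\varepsilon\le1/2$, Algorithm 2.1 stops after at most $C\mathcal K^4\log(1/\varepsilon)$ evaluations. It stores $O(\log2\mathcal K)$ vectors and scalars.*

**Proof.** By Lemma 3.2, the costs of the interrupted cycles are dominated by a geometric series with largest term $2(13\mathcal K)^4$. Their sum is at most $C\mathcal K^4$. By Lemma 3.1, at most $\lceil\log_6(1/\varepsilon)\rceil$ cycles are completed, and each costs at most $2(13\mathcal K)^4$. Both the recursion depth and $|Z|$ are $O(\log2\mathcal K)$.

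If the stopping test is omitted, then $F(x_k)\to0$. The inequality $\|y\|\ge\rho(0)\|s\|$ shows that $\{x_k\}$ is a Cauchy sequence and that its limit is the only zero. $\square$

When the class is known and has few defining inequalities, much longer changes of shift are possible. For a real linear combination $U$ of $F$ and $I$, write $\Delta U=U(x')-U(x)$. We write $\operatorname{cost}(U)\le N$ if a procedure valid throughout the class, given $x$, $F(x)$ and $v$, uses at most $N$ evaluations to find $x'$ and $F(x')$ with

$$\|U(x')-v\|\le\tfrac12\|U(x)-v\|.$$

Clearly $\operatorname{cost}(I)\le1$, and multiplying $U$ by a nonzero scalar does not change its cost. The hypothesis of the next lemma is Campanato's nearness condition [4].

**Lemma 3.3.** *If $\|\Delta V-\Delta U\|\le a\|\Delta U\|$ for all pairs of points, where $0\le a<1$, then*

$$\operatorname{cost}(V)\le\frac{C}{1-a}\,\log\frac2{1-a}\ \operatorname{cost}(U).$$

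**Proof.** Let $r=V(x)-v$ and $q=(1-a)/4$. Apply the procedure for $U$ with target $U(x)-r$, and repeat it $\lceil\log_2(1/q)\rceil$ times. The resulting point satisfies $\|\Delta U+r\|\le q\|r\|$. Therefore

$$\|\Delta V+r\|\le\big(q+a(1+q)\big)\|r\|\le\Big(1-\frac{1-a}2\Big)\|r\|.$$

Doing this $\lceil2/(1-a)\rceil$ times halves the residual. $\square$

**Lemma 3.4.** *Suppose that $\Delta U^\top\Delta V\ge0$ and $b\|\Delta U\|\le\|\Delta V\|\le B\|\Delta U\|$ for all pairs of points, where $0<b\le B$. With $\kappa=B/b$,*

$$\operatorname{cost}(V)\le C\kappa\log(2\kappa)\operatorname{cost}(U).$$

**Proof.** For $t\ge0$ we have $\|\Delta V+t\Delta U\|\ge\max\{b,t\}\|\Delta U\|$. Hence Lemma 3.3 applies to the three links of

$$2BU\ \longrightarrow\ V+2BU\ \longrightarrow\ V+\tfrac b2U\ \longrightarrow\ V$$

with $a=1/2$, $a=1-1/(4\kappa)$ and $a=1/2$, respectively. $\square$

**Theorem 3.2.** *Let $G$ be regular and defined by $m$ inequalities, and let $\mathcal K_*<\infty$. For $0<\varepsilon\le1/2$,*

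$$N(G,\varepsilon)\le\mathcal K_*\,(C\log2\mathcal K_*)^{2m}\log(1/\varepsilon).$$

*The bound is attained by a deterministic method that knows the inequalities.*

**Proof.** After replacing $F$ by $-F$ if necessary, assume $\mathcal K_*=\mathcal K(G)$. Every point of $[-2L,0]$ violates an inequality in (2.1). On the real line, each inequality is violated on at most two open intervals. We can therefore choose

$$2L=t_0>t_1>\dots>t_k=0,\qquad k\le2m,$$

so that for each $j$, one inequality is violated on all of $[-t_{j-1},-t_j]$.

In the coordinates $(\operatorname{Re}z,|z|^2)$, the convex hull of a real interval is the disk having that interval as its diameter. Hence $G$ misses each of these disks. In terms of secant pairs,

$$(y+t_{j-1}s)^\top(y+t_js)\ge0.$$

Put $d_j=t_{j-1}-t_j$. The triangle inequality gives

$$\|y+t_js\|\le\Big(1+\frac{d_j}{\rho(t_{j-1})}\Big)\|y+t_{j-1}s\|,$$

and the same holds with the two shifts exchanged. Thus Lemma 3.4 applies to $U=F+t_{j-1}I$ and $V=F+t_jI$ with

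$$\kappa_j=\Big(1+\frac{d_j}{\rho(t_{j-1})}\Big)\Big(1+\frac{d_j}{\rho(t_j)}\Big).$$

Use the Lipschitz property of $\rho$ on each half of $[t_j,t_{j-1}]$. This gives

$$\int_{t_j}^{t_{j-1}}\frac{dt}{\rho(t)}\ge\log\Big(1+\frac{d_j}{2\rho(t_{j-1})}\Big)+\log\Big(1+\frac{d_j}{2\rho(t_j)}\Big)\ge\log\frac{\kappa_j}4.$$

By (2.2), each $\kappa_j$ is at most $12\mathcal K_*$, and $\prod_j\kappa_j\le3\cdot4^k\mathcal K_*$.

Finally, Lemma 3.3 with $U=2LI$ gives $\operatorname{cost}(F+2LI)\le C$. Multiplying the estimates yields $\operatorname{cost}(F)\le\mathcal K_*(C\log2\mathcal K_*)^{2m}$. It remains to halve the residual $\lceil\log_2(1/\varepsilon)\rceil$ times. $\square$

We now allow singular equations. Put $\sigma=\sin\theta$. By plane geometry, the angle condition in (H2) is equivalent to $\|y+ts\|\ge\sigma t\|s\|$ for all $t>0$, and it implies

$$\|y+ts\|\ge\sigma\max\{t\|s\|,\|y\|\},\qquad t\ge0. \tag{3.1}$$

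In particular, (H2) defines a quadratic class.

**Theorem 3.3.** *Suppose that (H2) holds. The constant $C_\theta$ below depends only on $\theta$.*

*(i) Suppose that $F$ has a zero within distance $R$ of $x_0$, and let $0<\varepsilon<LR$. Given $\theta$ and $R$, a point $x\in R^n$ with $\|F(x)\|\le\varepsilon$ can be found with at most*

$$C_\theta\,(LR/\varepsilon)^{4/\sin\theta}\log(2LR/\varepsilon)$$

*evaluations.*

*(ii) Suppose that (H3) holds, and let $\theta$ and $b$ be given. There is an iteration that costs at most $C_\theta(L/b)^{4/\sin\theta}\log(2L/b)$ evaluations per step and satisfies*

$$\|F(P_\Omega[x_k])\|\le(L/b)\,2^{-k}\|F(x_0)\|.$$

**Proof.** (i) Put $\tau=\sigma\varepsilon/(2R)$ and $F_\tau(x)=F(x)+\tau(x-x_0)$. From (1.3) and (3.1),

$$\log\mathcal K(F_\tau)\le\int_\tau^{2L}\frac{dt}{\sigma t}+\int_{2L}^\infty\Big(\frac1{t-L}-\frac1{t+L}\Big)dt=\frac1\sigma\log\frac{2L}\tau+\log3.$$

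Since $\|F_\tau(x_0)\|\le LR$, Algorithm 2.1 finds $x$ with $\|F_\tau(x)\|\le\sigma\varepsilon/2$ at the stated cost. Let $x^*$ be the given zero. Applying (3.1) to $s=x-x^*$ and $y=F(x)$ gives

$$\sigma\|F(x)\|\le\|F_\tau(x)+\tau(x_0-x^*)\|\le\sigma\varepsilon.$$

(ii) If $F(x_k)\ne0$, then $b\le L$. Obtain $x_{k+1}$ from (i), starting at $x_k$, with $R=\|F(x_k)\|/b$ and $\varepsilon=\|F(x_k)\|/2$. The projection is nonexpansive, so

$$\|F(P_\Omega[x_k])\|\le L\operatorname{dist}(x_k,\Omega^*)\le(L/b)\|F(x_k)\|.\qquad\square$$

## 4. Lower bounds

For a compact set $G\subset\mathbb C\setminus\{0\}$ that is symmetric about the real axis, let

$$e_N(G)=\min\Big\{\max_{z\in G}|p(z)|:\ p\in R[z],\ \deg p\le N,\ p(0)=1\Big\}.$$

The next lemma is a randomized form of the classical reduction to polynomial methods [14]. Related reductions appear in [5, 6].

**Lemma 4.1.** *For each $N$ there is a dimension $n$ with the following property. For every randomized method that starts at $0$ and uses $N$ evaluations, there is a mapping $F(x)=Ax-b$, with $b\neq0$ and $A$ real and normal with spectrum in $G$, whose output satisfies*

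$$\|F(x)\|\ge\tfrac12e_{N+1}(G)\|F(0)\|$$

*with probability at least $3/4$. The norm of $A^{-1}b$ may be prescribed.*

**Proof.** Apply the optimality condition for a maximum of convex functions to $\max_G|p|^2$. It gives finitely many points $z_i\in G$ and weights $w_i\ge0$ of sum one such that

$$\sum_iw_i|p(z_i)|^2\ge e_{N+1}(G)^2$$

for every admissible $p$ of degree at most $N+1$.

Let $A_0\in R^{d\times d}$ be block diagonal, with $2\times2$ blocks representing multiplication by the $z_i$. Let the blocks of $b_0$ have norms proportional to $\sqrt{w_i}$, scaled so that $\|A_0^{-1}b_0\|$ has the prescribed value. Then

$$\|p(A_0)b_0\|\ge e_{N+1}(G)\|b_0\|. \tag{4.1}$$

Take $M=6d(N+1)$, $n=dM$ and a unit vector $f\in R^M$. Put $\bar A=A_0\otimes I_M$ and $\bar b=b_0\otimes f$. For a uniformly random orthogonal matrix $Q$, define

$$F(x)=Q(\bar AQ^\top x-\bar b).$$

Fix the random choices of the method. Write $x_1,\dots,x_N$ for its queries and $x_{N+1}$ for its output, and set

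$$u_i=Q^\top x_i,\qquad E_i=\operatorname{span}\{\bar b,\ u_j,\ \bar Au_j:\ j\le i\}.$$

The first $i$ answers depend only on the restriction of $Q$ to $E_i$. Conditional on the data revealed so far, $Q$ is uniform among the orthogonal extensions of that restriction. Hence the component of $u_{i+1}$ orthogonal to $E_i$, if nonzero, has a uniformly random direction. We may generate this direction by projecting a fresh standard Gaussian vector $\xi_{i+1}$. Then $u_{i+1}\in E_i+\operatorname{span}\{\xi_{i+1}\}$.

Regard the $\xi_i$ as $d\times M$ matrices, and let $W\subseteq R^M$ be the span of all their rows. By induction,

$$u_i\in\operatorname{span}\{b_0,\dots,A_0^{i-1}b_0\}\otimes f+R^d\otimes W.$$

Thus $\bar b-\bar Au_{N+1}\in p(A_0)b_0\otimes f+R^d\otimes W$ for some admissible $p$. Applying $I\otimes P_{W^\perp}$ and using (4.1), we obtain

$$\|F(x_{N+1})\|\ge e_{N+1}(G)\,\|b_0\|\,\|P_{W^\perp}f\|.$$

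The expectation of $\|P_Wf\|^2$ is $1/6$. By Markov's inequality, $\|P_{W^\perp}f\|\ge1/2$ with probability at least $3/4$. Averaging over the random choices of the method gives a fixed $Q$ with the required property. $\square$

For a secant value of a normal matrix, $(\operatorname{Re}\zeta,|\zeta|^2)$ is a convex combination of the corresponding points for its eigenvalues. So the mappings in Lemma 4.1 belong to every quadratic class whose set (2.1) contains $G$.

To estimate $e_N$ we use three facts from potential theory [19, 22]. Let $G$ be compact with positive logarithmic capacity. Let $D$ be the component of its complement in the Riemann sphere that contains $\infty$, and let $g$ be the Green function of $D$ with pole at $\infty$.

**(P1)** If $\deg p\le N$, then $|p(z)|\le e^{Ng(z)}\max_G|p|$ for $z\in D$.

**(P2)** As $z\to\infty$, $g(z)=\log|z|-\log\operatorname{cap}G+o(1)$. Moreover, $\log\operatorname{cap}G$ is the maximum of $\iint\log|z-z'|\,d\omega(z)\,d\omega(z')$ over probability measures $\omega$ on $G$, and $\operatorname{cap}[0,1]=1/4$.

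**(P3)** If $\varphi$ is a universal covering of $D$ by the unit disk with $\varphi(0)=\infty$, then $g(z)=\sum_{\varphi(w)=z}\log(1/|w|)$.

Let $\lambda_D$ be the density of the hyperbolic metric of $D$, normalized to be $2/(1-|w|^2)$ on the unit disk. The following estimate links this metric to (1.3).

**Lemma 4.2.** *Let $G$ be regular with positive capacity, and put $\Lambda(t)=\max_{z\in G}|z+t|$. For real $t$ with $-t\in D$,*

$$\lambda_D(-t)\ge\frac1{\rho(t)}-\frac1{\Lambda(t)}.$$

**Proof.** Let $E=\{1/(z+t):z\in G\}$. Include $L^2-|z|^2\ge0$ among the inequalities defining $G$, substitute $z=1/u-t$, and multiply by $|u|^2$. This shows that $E$ again has the form (2.1).

Choose $u_0,u_1\in E$ in the closed upper half-plane with $|u_0|=1/\rho(t)$ and $|u_1|=1/\Lambda(t)$. We may assume $u_0\ne u_1$. Join them by the curve $u_a$, $0\le a\le1$, in this half-plane along which $(\operatorname{Re}u_a,|u_a|^2)$ is affine in $a$. The curve and its conjugate lie in $E$.

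On a circle of radius $r$ centered on the real axis,

$$|u-u'|\,|u-\bar u'|=2r|\operatorname{Re}u-\operatorname{Re}u'|.$$

On a vertical line, the same product equals $\big||u|^2-|u'|^2\big|$. In both cases,

$$|u_a-u_{a'}|\,|u_a-\bar u_{a'}|=\Gamma|a-a'|,\qquad \Gamma=|u_0-u_1|\,|u_0-\bar u_1|.$$

Transfer the equilibrium measure of $[0,1]$ to the curve and to its conjugate, with mass $1/2$ on each. By (P2),

$$\operatorname{cap}E\ge\sqrt{\Gamma/4}\ge\tfrac12(|u_0|-|u_1|).$$

Let $\psi$ be a universal covering of $D$ with $\psi(0)=-t$. By (P3), the Green function $g_E$ associated with $E$ satisfies

$$g_E\big(1/(\psi(w)+t)\big)\ge\log(1/|w|).$$

Letting $w\to0$ and using (P2) gives $\operatorname{cap}E\le1/|\psi'(0)|=\lambda_D(-t)/2$. The two capacity estimates prove the lemma. $\square$

**Theorem 4.1.** *There are absolute constants $c,C_0>0$ such that the following hold for every regular $G$ and $0<\varepsilon\le1/4$.*

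*(i) If $\mathcal K_*=\infty$, then $N(G,\varepsilon)=\infty$.*

*(ii) If $C_0\le\mathcal K_*<\infty$, then $N(G,\varepsilon)\ge c\,\mathcal K_*\log(1/\varepsilon)$.*

*Both statements hold already for the affine members of the class.*

**Proof.** By Lemma 4.1, a successful method with $N$ evaluations must satisfy

$$e_{N+1}(G)\le2\varepsilon. \tag{4.2}$$

(i) The set $G$ contains real points $a<0<a'$. By convexity it contains the circle with diameter $[a,a']$. The maximum principle gives $e_{N+1}(G)\ge1$, which contradicts (4.2).

(ii) We first compare $\Lambda(t)$ with $L+t$. Suppose that $\Lambda(t)\le L/4$ for some $t\ge0$. Then $t\ge3L/4$, so $G\subset\{\operatorname{Re}z\le-L/2\}$ and $\mathcal K(-G)\le2$. This is excluded when $C_0>2$. Thus $\Lambda(t)\ge\max\{L/4,t-L\}$, and

$$\int_0^\infty\Big(\frac1{\Lambda(t)}-\frac1{L+t}\Big)dt\le8+\log3<10. \tag{4.3}$$

The same estimate holds for $-G$.

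Take $C_0\ge e^{11}$. The upper half of $G$ is connected by convexity. It is not a single point, since otherwise $\rho=\Lambda$ and (4.3) would give $\mathcal K_*<e^{10}$. Hence $G$ has positive capacity.

At least one closed real half-axis misses $G$, so $0\in D$. By Lemma 4.2 and (4.3), every such half-axis has hyperbolic length at least

$$h:=\log\mathcal K_*-10\ge1.$$

Choose the covering $\varphi$ in (P3) to commute with conjugation. It maps the real diameter onto the component of the extended real line in $D$ that contains $\infty$. A preimage of $0$ at hyperbolic distance $d\ge1$ from the center contributes $\log\coth(d/2)\le3e^{-d}$ to $g(0)$.

If $G$ meets the real axis, then $G$ is connected and $D$ is simply connected. The only preimage of $0$ lies on the real diameter, at distance at least $h$. Hence $g(0)\le3e^{-h}$.

If $G$ misses the real axis, then $D$ is doubly connected, and the extended real line generates its fundamental group. All preimages of $0$ therefore lie on the real diameter. Their distances from the center are

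$$h_\pm+k(h_++h_-),\qquad k=0,1,\dots,$$

where $h_\pm\ge h$ are the lengths of the two half-axes. Summing gives $g(0)\le7e^{-h}$.

In both cases $g(0)\le7e^{10}/\mathcal K_*$. By (P1) and (4.2),

$$(N+1)\,g(0)\ge\log\frac1{2\varepsilon}\ge\frac12\log\frac1\varepsilon.$$

This proves (ii) when $C_0$ is large enough. $\square$

**Corollary 4.1.** *Let $G$ be regular and $0<\varepsilon\le1/4$. Then $N(G,\varepsilon)$ is finite if and only if the class does not contain both a positive and a negative multiple of the identity.*

**Proof.** The condition says that $\mathcal K_*<\infty$. Apply Theorem 3.1 to $F$ or $-F$ for sufficiency, and Theorem 4.1(i) for necessity. $\square$

**Theorem 4.2.** *Let $\pi/2\le\theta<\pi$, $\sigma=\sin\theta$ and $0<\varepsilon\le\sigma LR/32$. In sufficiently high dimension, a method that solves the problem of Theorem 3.3(i) with probability at least $1/2$ needs at least*

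$$\Big(\frac{\sigma LR}{32\varepsilon}\Big)^{\pi/(2(\pi-\theta))}-1$$

*evaluations in the worst case.*

**Proof.** Put $\alpha=2(\pi-\theta)/\pi\le1$ and $\mu=8\varepsilon/(\sigma R)\le L/4$. For $|w|\ge1$ define

$$\Psi(w)=\mu-\tfrac L4\,w(1-1/w)^\alpha.$$

For $0<\omega<2\pi$, the number $\Psi(e^{i\omega})-\mu$ has argument $-\theta(1-\omega/\pi)$ and modulus at most $L/2$. So the image $G$ of the unit circle lies in

$$\{z:\ |\arg z|\le\theta,\ \ \sigma\mu\le|z|\le L\}. \tag{4.4}$$

The function $\Psi$ has a real zero $w_0$ with $0<w_0-1\le(4\mu/L)^{1/\alpha}$. The maximum principle for $w^{-N}p(\Psi(w))$ on $|w|\ge1$ gives $e_N(G)\ge w_0^{-N}$.

Apply Lemma 4.1 with $\|A^{-1}b\|=R$. The resulting mapping satisfies (H2), and $\|F(0)\|\ge\sigma\mu R=8\varepsilon$. Success therefore requires $w_0^{-(N+1)}\le1/4$, which implies $N+1\ge(L/(4\mu))^{1/\alpha}$. $\square$

**Remark 4.1.** The set (4.4) is regular. The computation in Theorem 3.3 shows that its condition number is at most $C_\theta(L/\mu)^{1/\sigma}$. By the last proof, reducing the residual by a factor of eight in this class takes at least $(L/(4\mu))^{1/\alpha}-1$ evaluations. Since $\sigma/\alpha\to\pi/2$ as $\theta\to\pi$, the exponent $4$ in Theorem 3.1 cannot be lowered below $\pi/2$ by any method. In particular, no bound that is nearly linear in $\mathcal K_*$ can hold uniformly in the number of inequalities.

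We finally return to the constraint in (1.1). For monotone $L$-Lipschitz $F$, the projected extragradient step

$$z=x-\frac{F(x)}{2L},\qquad x^+=P_\Omega\Big[x-\frac{F(z)}{2L}\Big]$$

satisfies $\|x^+-x^*\|^2\le\|x-x^*\|^2-3\|F(x)\|^2/(16L^2)$ for each $x^*\in\Omega^*$. So the constrained problem has a dimension-free bound at $\theta=\pi/2$. This fails at every larger angle.

**Theorem 4.3.** *Let $\pi/2<\theta<\pi$, $n\ge2$, $\Omega=R^n_+$ and $0<\varepsilon<|\cos\theta|LR/4$. Consider mappings that satisfy (H2) and have a zero in $\Omega$ within distance $R$ of the starting point. Finding $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ with probability at least $1/2$ requires at least $2^{n-2}-1$ evaluations in the worst case.*

**Proof.** Write $x=(u,v)$, where $v$ is the last coordinate, and start at $(u_0,0)$ with $u_0=(R,\dots,R)$. Choose $u^*$ uniformly in the ball of radius $R$ about $u_0$. Put $a=|\cos\theta|$ and

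$$F(u,v)=\Big(0,\ \tfrac L2\big(v+a\min\{\|u-u^*\|,R/2\}\big)\Big).$$

This mapping is $L$-Lipschitz and vanishes at $(u^*,0)\in\Omega$. If $s=(s_u,s_v)$ and $s^\top y<0$, then $|s_v|\le a\|s_u\|$. Hence $s^\top y=-|s_v|\,\|y\|\ge-a\|s\|\|y\|$, and (H2) holds.

A successful output must satisfy $\|u-u^*\|<R/2$. Until a query enters this region, the answers agree with those of a fixed mapping that does not depend on $u^*$. Each of the $N+1$ points produced on that fixed mapping enters the region with probability at most $2^{1-n}$. The success probability is therefore at most $(N+1)2^{1-n}$. $\square$

## 5. Applications to image restoration

### 5.1. General description

Consider the model $\min_x\ \tau\|x\|_1+\frac12\|Ax-b\|^2$ with $\tau>0$. Splitting $x$ into its positive and negative parts [9] leads to the equation

$$F(z)=\min\{z,Hz+q\}=0,\qquad z\ge0, \tag{5.1}$$

where $e$ is the vector of ones and

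$$H=\begin{pmatrix}A^\top A&-A^\top A\\-A^\top A&A^\top A\end{pmatrix},\qquad q=\begin{pmatrix}\tau e-A^\top b\\ \tau e+A^\top b\end{pmatrix}.$$

In [10], following [24], this mapping is described as monotone. That is correct when $\|H\|\le4$, which covers matrices $A$ with orthonormal rows, but it is not true for all $A$. For the scalars $A=3$ and $b=\tau=1$, the Jacobian near $z=0$ is $\begin{pmatrix}9&-9\\0&1\end{pmatrix}$. Small positive multiples of $s=(1,2)^\top$ then give $s^\top y<0$.

### 5.2. Secant angles of the restoration equation

**Theorem 5.1.** *For every $A$, the mapping (5.1) satisfies (H2) with*

$$L=1+\|H\|,\qquad \frac1{\sin\theta}=2+\frac{\sqrt{\|H\|}}4.$$

*It is monotone if $\|H\|\le4$.*

**Proof.** Each component $y_i$ lies between $s_i$ and $(Hs)_i$. This gives the Lipschitz bound, as well as

$$(s-y)^\top y\ge(s-y)^\top Hs. \tag{5.2}$$

Since $H$ is positive semidefinite, $(s-y)^\top Hs\ge-y^\top Hy/4$. Thus $s^\top y\ge(1-\|H\|/4)\|y\|^2$, which proves the last assertion.

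Now let $t>0$ and $r=y+ts$, so that $s-y=(1+t)s-r$. Completing the square shows that the right side of (5.2) is at least $-\|H\|\|r\|^2/(4(1+t))$. Expanding the left side gives

$$t(1+t)\|s\|^2\le(1+2t)\|r\|\|s\|+\frac{\|H\|\|r\|^2}{4(1+t)}.$$

Multiply by $t/(1+t)$ and put $X=t\|s\|$. Then $X^2\le2X\|r\|+\|H\|\|r\|^2/16$, and so

$$t\|s\|\le\big(2+\sqrt{\|H\|}/4\big)\|y+ts\|.$$

This is the equivalent form of the angle condition stated before (3.1). $\square$

The model has a minimizer, so Theorem 3.3(i) applies to (5.1) at any scaling. The constraint causes no difficulty here. Since $z\ge F(z)$ componentwise, the positive part $z_+$ satisfies $\|z-z_+\|\le\|F(z)\|$, and hence $\|F(z_+)\|\le(1+L)\|F(z)\|$. This guarantee is relevant when only the unscaled residual is available. If the model can be rescaled, the bounds for monotone equations are better.

## 6. Concluding remarks

The number (1.3) decides whether a regular quadratic class can be solved from function values at a dimension-free cost. For a fixed number of inequalities and large $\mathcal K_*$, it also gives that cost up to logarithms. Among secant angle conditions, monotonicity is the exact threshold for the constrained problem (1.1) without an error bound, whereas the unconstrained problem is tractable at every angle below $\pi$.

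Two gaps remain. The best exponent of $\mathcal K_*$ that is valid for arbitrarily many inequalities lies between $\pi/2$ and $4$, and we do not know whether the logarithms in Theorem 3.2 are necessary. All results here are worst-case bounds. Their constants have not been optimized, and Algorithm 2.1 has not been tested numerically.

## References

[1] A. Alacaoglu, D. Kim and S. J. Wright, *Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity*, International Conference on Machine Learning, 2024.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, International Conference on Artificial Intelligence and Statistics, 2020.

[3] J. Barzilai and J. Borwein, *Two-point step size gradient methods*, IMA Journal of Numerical Analysis, 1988, 8, 141–148.

[4] S. Campanato, *On the condition of nearness between operators*, Annali di Matematica Pura ed Applicata, 1994, 167, 243–256.

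[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, IEEE Symposium on Foundations of Computer Science, 2023.

[6] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[7] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, Conference on Learning Theory, 2020.

[8] B. Evens, P. Pas, P. Latafat and P. Patrinos, *Convergence of the preconditioned proximal point method and Douglas-Rachford splitting in the absence of monotonicity*, arXiv preprint, 2023.

[9] M. Figueiredo, R. Nowak and S. Wright, *Gradient projection for sparse reconstruction: Application to compressed sensing and other inverse problems*, IEEE Journal of Selected Topics in Signal Processing, 2007, 1, 586–597.

[10] P. Gao, R. Zhang and J. Bai, *Two modified Barzilai-Borwein projection methods with applications to image restoration*, published online October 2026.

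[11] Yu. L. Gaponenko, *The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator*, USSR Computational Mathematics and Mathematical Physics, 1986, 26.

[12] E. Gorbunov, A. Taylor, S. Horváth and G. Gidel, *Convergence of proximal point and extragradient-based methods beyond monotonicity: The case of negative comonotonicity*, International Conference on Machine Learning, 2023.

[13] W. Hackbusch, *Multi-Grid Methods and Applications*, Springer, Berlin, 1985.

[14] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, Journal of Complexity, 1992, 8, 153–175.

[15] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.

[16] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, International Conference on Machine Learning, 2022.

[17] R. Pates, *The scaled relative graph of a linear operator*, arXiv preprint, 2021.

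[18] J. Quan, B. Evens, R. Sepulchre and P. Patrinos, *Scaled relative graphs for nonmonotone operators with applications in circuit theory*, arXiv preprint, 2024.

[19] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[20] E. K. Ryu, R. Hannah and W. Yin, *Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry*, Mathematical Programming, 2022, 194, 569–619.

[21] M. Solodov and B. Svaiter, *A globally convergent inexact Newton method for systems of monotone equations*, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Dordrecht, 1998, 355–369.

[22] M. Tsuji, *Potential Theory in Modern Function Theory*, Maruzen, Tokyo, 1959.

[23] C. Wang, Y. Wang and C. Xu, *A projection method for a system of nonlinear monotone equations with convex constraints*, Mathematical Methods of Operations Research, 2007, 66, 33–46.

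[24] Y. Xiao, Q. Wang and Q. Hu, *Non-smooth equations based method for $l_1$-norm problems with applications to compressed sensing*, Nonlinear Analysis, 2011, 74, 3570–3577.
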